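# Dimension-Free Intervention Complexity for Multi-Stage Causal MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider causal Markov decision processes (MDPs) with any number of stages, arbitrary known causal graphs, arbitrary sets of interventions, and unknown conditional distributions. We give an algorithm whose simple regret, once the budget $T$ passes a threshold, is $O(\sqrt{\lambda(B+\log T)/T})$. Here $\lambda$ is the value of a convex program that measures how rarely the mechanisms met in an episode are seen under the best exploration policy, and $B$ is the description length of the interventions of one episode. The numbers of variables, states and unknown parameters have no further effect on the bound, and they enter the threshold only logarithmically. We show that the dependence on $\lambda$ and $B$ is optimal, and that the threshold has the optimal dependence on coverage. We also prove a cumulative regret bound of the same kind that holds for every $T$.

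## 1 Introduction

In a causal bandit [8], the learner knows a causal graph but not its conditional distributions, and looks for an intervention with high expected reward. Every experiment displays the values of all the variables, so it also says something about interventions that were not tried. The central question is how many experiments this saves.

Madhavan, Maiti, Sinha and Barman [12] took the question to MDPs with two stages and a parallel causal graph at each state. They bounded the simple regret by the value of a convex exploration program, and named two open directions: more stages, and general graphs. Lattimore, Lattimore and Reid [8] had earlier asked for an algorithm for general graphs that needs only the graph.

There are two obstacles. First, a general graph has many unknown mechanisms, and their estimation errors propagate. With general interventions and $n$ variables of bounded in-degree, the best known simple regret is of order $\sqrt{n/T}$, even for one stage [19]. With several stages, a policy can also react to all $n$ variables, and so can overfit the errors. Second, the best way to explore depends on the unknown mechanisms. Finding it one mechanism at a time again costs polynomially many episodes.

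As an illustration, take a production line with ten thousand monitored components and five points at which an operator may override a setting. The model has at least ten thousand parameters, and the number of policies is doubly exponential. However, one run exercises many components at once, and the operator's choices in that run can be written down in a few dozen bits. We show that these two features suffice to bound the number of runs needed.

### 1.1 Additional Related Work

For one stage and an arbitrary set of interventions, Yabe et al. [24] obtain simple regret $\widetilde O(\sqrt{\max\{\gamma^*,n\}/T})$, where $\gamma^*=O(n^2)$ for bounded in-degree. Sawarni et al. [19] obtain $\widetilde O(\sqrt{n/T})$ by also exploring with interventions outside the given set. Both need a budget polynomial in $n$. The instance-dependent bounds of [14, 23] exploit interventions whose values occur often under passive observation. Madhavan et al. [13] extend [12] to further graphs, still with two stages and atomic interventions.

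Regret bounds for causal and factored MDPs [3, 11, 16] involve a sum over states or factors, and such growth is unavoidable in the worst case [18]. Lu et al. [10] replace the sum over factors by as little as a maximum by sampling factors simultaneously. They assume a generative model, which removes the exploration problem. Experiment design in unknown MDPs [22] has a lower-order cost polynomial in the dimension.

Our proofs borrow several ideas. The model is a staged tree [20] with decisions. Fixing all of the environment's randomness in a scenario comes from [7, 15]. Exponential weights on paths come from [21], and exponential weights at each state of an MDP from [5]. Doubling the weight of whatever meets an unsatisfied constraint is Clarkson's method [4]. Our planner uses pessimism and subsampling as in [9], and its analysis is a form of the total-variance argument of [2]. The random levels in Section 3.2 follow [17]. The parameters $\kappa$ and $\alpha$ below are analogues of the domination and independence numbers of a feedback graph [1].

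### 1.2 Our Contributions

Theorem 1 addresses both open directions of [12]. It gives simple regret $O(\sqrt{\lambda(B+\log T)/T})$ for every known graph and horizon, once $T\ge\widetilde O(\kappa^2B)$. Here $1/\kappa$ is the best rate at which one policy can observe all reachable mechanisms. With $H$ stages and $N$ interventions per stage, $B=O(H\log N)$. The algorithm is not given $\lambda$, $\kappa$, or an exploration policy.

The main tool is a policy update that uses a single sample of each mechanism, yet satisfies the exponential-weights inequality for $e^B$ experts (Lemma 3). It lets us learn how to explore without learning the model. The same tool gives cumulative regret $\widetilde O(\sqrt{\alpha BT})$ for every $T$ (Theorem 2).

Theorem 3 shows that both rates are minimax optimal up to logarithms, and that a threshold of order $\kappa^2$ is necessary. Section 5 gives applications. In the model of [12], a factor $1/p_+$ disappears from the regret bound. In factored MDPs with bounded in-degree and noisy mechanisms, simple and cumulative regret are polylogarithmic in the number of variables.

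These results concern the number of episodes. The algorithms work on the tree of histories, and we do not claim that they run in polynomial time.

## 2 Notation and Preliminaries

An episode is a walk down a finite rooted tree. Its nodes are *histories* and its leaves are *trajectories* $\tau$. There are two kinds of internal nodes.

- At a *decision history* $s$, the learner picks an intervention $a\in\mathcal I(s)$ and moves to the child $sa$.
- A *chance history* $s$ is labelled with a *cell* $c(s)$. An outcome $x$ is drawn from a distribution $\theta_{c(s)}$ on a finite set, and the walk moves to $sx$. We say that the episode *uses* $c(s)$.

Many histories may share a cell. Each cell has an integer *step*, and steps strictly increase along every path. The reward is $R(\tau)\in[0,1]$. The learner knows the tree, its labels and $R$, and observes the walk. It does not know the distributions $\theta_c$. We take the root to be a chance history with one outcome, so every trajectory uses a cell.

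**Remark 1.** A causal MDP with known graphs and observed variables has this form. List the variables of all stages in topological order, and let the step be the position in the list. A cell is a variable together with an assignment to its parents, that is, one row of a conditional probability table. Parents may include the state, the action, and variables of earlier stages. A variable that is intervened upon, or is a known function of the history, is skipped. An unknown random reward is one more variable, which $R$ reads.

**Side observations.** In a parallel graph, a passive sample with $X_j=x$ is also a sample for $do(X_j=x)$. To include this effect, we allow a known set $O(c,x)$ of other cells at the same step, and a known value $\phi(c,x,c')$ for each $c'\in O(c,x)$. For $x\sim\theta_c$, the law of $\phi(c,x,c')$ given $c'\in O(c,x)$ must be $\theta_{c'}$. We assume a linear order on cells, consistent with steps, in which $c$ precedes $O(c,x)$.

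An episode *reveals* the cells that it uses and the cells in the resulting sets $O(c,x)$. Let $g$ be one plus the number of steps with side observations. In Remark 1, $g=1$.

**Policies.** Policies may be randomized and may depend on the whole history. A mixture of policies draws one of them at the start of the episode. Write $V(\pi)=\mathbb E_\pi R$, let $\pi^*$ be optimal, and let $\varepsilon(\pi)=V(\pi^*)-V(\pi)$. An algorithm that returns $\widehat\pi$ after $T\ge2$ episodes has simple regret $\mathrm{Regret}_T=\mathbb E\,\varepsilon(\widehat\pi)$. A subscript on $\mathbb E$ or $\mathbb P$ refers to one fresh episode. Without a subscript, these symbols refer to the run of the algorithm.

| Notation | Explanation |
|---|---|
| $M$ | number of cells |
| $L$ | $\lceil5\ln(2MT)\rceil$ |
| $B$ | the larger of $1$ and $\max_\tau\sum_s\ln\lvert\mathcal I(s)\rvert$, summed over decision histories on $\tau$ |
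| $d_\mu(c)$ | probability that an episode of policy $\mu$ reveals $c$ |
| $r_\mu(\tau)$ | maximum of $d_\mu(c)^{-1/2}$ over the cells used by $\tau$ |

A cell is *reachable* if $d_\mu(c)>0$ for some $\mu$. A history is *feasible* if all its outcomes have positive probability.

**Batches and tapes.** A *batch* of size $m$ consists of $m$ independent episodes of one policy. We write $\widehat d(c)$ for the fraction of them that reveal $c$.

To *collect tapes* from $\mu$ with size $m$, run $g$ batches. Assign one batch to each step with side observations, and the remaining batch to all other steps. The *tape* of $c$ lists the samples of $c$ in its batch. The first entries of all the tapes form a *scenario* $\omega=(\omega_c)_c$.

Our algorithms fill missing tape entries arbitrarily. We analyze their *ideal* versions, in which each tape is continued with independent *auxiliary* draws from $\theta_c$, and then show that these draws almost never matter. The next two lemmas are proved in Appendix A.

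**Lemma 1.** Given the past, each ideal tape is an i.i.d. sequence with law $\theta_c$, and the families of tapes belonging to different steps are independent.

**Definition 1.** A batch of size $m$ is *accurate* if the empirical frequency $\widehat p$ and the probability $p$ satisfy
$$p/2-L/m\le\widehat p\le2p+L/m\tag{1}$$
for each event "the episode reveals $c$", and for one further event that the analysis may name before the batch is run.

**Lemma 2.** Given the past, a batch is inaccurate with probability at most $T^{-5}/2$. So the probability of any inaccuracy among at most $2T$ batches is at most $\delta:=T^{-4}$.

## 3 Main Algorithm and its Analysis

The two parameters of the main theorem are
$$\lambda:=\min_\mu\max_\pi\big(\mathbb E_\pi r_\mu\big)^2,\qquad\kappa:=\min_\mu\ \max_{c\text{ reachable}}\frac1{d_\mu(c)}.\tag{2}$$
Both programs are convex over mixtures of policies, and $1\le\lambda\le\kappa$. The definition of $r_\mu$ takes a maximum over the cells of an episode, so using many cells costs no more than using the rarest of them.

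Also $\lambda\le M$, by the argument of Kiefer and Wolfowitz [6]. If $\mu$ maximizes $\sum_c\ln d_\mu(c)$ over reachable cells, first-order optimality gives $\mathbb E_\pi r_\mu^2\le\sum_cd_\pi(c)/d_\mu(c)\le M$ for every $\pi$.

**The update.** Let $\pi$ have positive action probabilities $\pi(a\mid s)$, let $f$ be a real function on trajectories, and let $\omega$ be a scenario. Set $Z(\tau)=e^{f(\tau)}$ and, going up the tree,
$$Z(s)=\sum_a\pi(a\mid s)Z(sa)\ \text{ at decision histories},\qquad Z(s)=Z(s\,\omega_{c(s)})\ \text{ at chance histories}.$$
Then $\mathsf{Update}(\pi,f,\omega)$ is the policy $\pi'(a\mid s)=\pi(a\mid s)Z(sa)/Z(s)$.

The main algorithm first finds a policy that reveals every reachable cell. It then uses this policy to learn a good allocation of episodes, and finally collects data and plans.

**Algorithm 1 (Main).** Let $K$ be the largest integer with $C_0gK^2BL^2\le T$, where $C_0$ is a large absolute constant. Set $u=1/(100K)$, $y=u/3$ and $D=B+\ln T$. Run Algorithms 2, 3 and 4 in order.

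**Algorithm 2 (Cover).** Make $8L$ independent runs. Each starts from the uniform policy $\mu_1$ and has rounds $t=1,\dots,N_1:=\lceil12KB\rceil$. All batches use $\mu_t$ and have size $L/u$.

1. Run a batch. Call a cell *light* if $\widehat d(c)<7u$.
2. Run another batch. Let $U_t$ consist of the light cells up to and including the earliest light cell, in the cell order, that this batch reveals. If it reveals none, let $U_t$ contain all light cells.
3. Let $f_t(\tau)=\ln2\cdot\mathbf 1\{\tau\text{ reveals a cell of }U_t\}$. Collect a scenario $\omega$ and set $\mu_{t+1}=\mathsf{Update}(\mu_t,f_t,\omega)$.

Return the uniform mixture $\mu_{\rm cov}$ of the $8LN_1$ policies that were played.

**Algorithm 3 (Design).** Start afresh with $\mu_1$ and $\pi_1$ uniform. For $t=1,\dots,N_2:=\lceil B/y\rceil$:

1. Run a batch of size $3L/y$ with $\mu_t$, and set $e_t(c)=\widehat d(c)+y$. Let $r_t(\tau)$ be the maximum of $e_t(c)^{-1/2}$ over the cells used by $\tau$.
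2. Run $\pi_t$ to obtain $\tau_1,\dots,\tau_K$. Let $c_k$ attain $r_t(\tau_k)$, and set
$$v_t=\frac1K\sum_kr_t(\tau_k),\qquad w_k=\frac{r_t(\tau_k)}{Kv_t},\qquad f_t(\tau)=y\sum_kw_k\frac{\mathbf 1\{\tau\text{ reveals }c_k\}}{e_t(c_k)}.$$
3. Collect a scenario $\omega$ from $\mu_{\rm cov}$ with size $3L/y$. Set $\mu_{t+1}=\mathsf{Update}(\mu_t,f_t,\omega)$ and $\pi_{t+1}=\mathsf{Update}(\pi_t,\sqrt y\,r_t,\omega)$.

Return the mixture $\bar\mu=\frac12\mu_{\rm cov}+\frac1{2N_2}\sum_{t\le N_2}\mu_t$.

**Algorithm 4 (Plan).** Let $m=\lfloor T/(2g+2)\rfloor$.

1. Run a batch of size $m$ with $\bar\mu$. Let $n_c$ be the largest power of $4$ that is at most $\max\{m\widehat d(c)/12,\ 4\cdot34^2D\}$.
2. Collect tapes from $\bar\mu$ with size $m$. Let $\widehat\theta_c$ be the empirical law of the first $n_c$ entries of tape $c$.
3. For a history $s$, let $\rho(s)$ be the maximum of $\sqrt{D/n_c}$ over the cells on the path from the root to $s$, including $s$ itself. Return a policy $\widehat\pi$ that is optimal, by backward induction in the model $\widehat\theta$, for the reward $F=(R+1-34\rho)/2$.

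**Theorem 1.** If $T\ge4C_0\,g\kappa^2BL^2$, then Algorithm 1 uses at most $T$ episodes and achieves
$$\mathrm{Regret}_T=O\left(\sqrt{\frac{g\lambda\,(B+\ln T)}{T}}\right),$$
where the implied constant is absolute.

### 3.1 Proof of Theorem 1

The hypothesis gives $K\ge\kappa$. Algorithms 2 and 3 use $O(gK^2BL^2)$ episodes, which is at most $T/2$ for large $C_0$. Algorithm 4 uses at most $T/2$. Until the last paragraph of the proof, we work with the ideal algorithm.

**Definition 2.** The *good event* is that every batch is accurate and that $d_{\mu_{\rm cov}}(c)\ge y$ for every reachable $c$. Its complement is the *bad event*.

For a comparison policy $\nu$, define the potential
$$\Phi_\nu(\pi)=\mathbb E_\nu\sum_{(s,a)}\ln\frac1{\pi(a\mid s)},$$
where the sum is over the decisions of the episode. It is nonnegative, and it is at most $B$ when $\pi$ is uniform.

**Lemma 3 (One sample per cell).** Fix $\pi$ and $f$, draw an ideal scenario $\omega$, and let $\pi'=\mathsf{Update}(\pi,f,\omega)$.

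(a) For every $\nu$, we have $\ \Phi_\nu(\pi)-\mathbb E\,\Phi_\nu(\pi')\ge\mathbb E_\nu f-\ln\mathbb E_\pi e^f$.

(b) Let $\mathcal K$ be a set of cells. If $f$ is constant on the leaves below each chance history whose cell is outside $\mathcal K$, then $\pi'$ depends on $\omega$ only through $(\omega_c)_{c\in\mathcal K}$.

*Proof.* At a chance history $s$, the numbers $Z(sx)$ depend only on entries of $\omega$ at later steps. By Lemma 1, they are independent of $\omega_{c(s)}$. Writing $Y(s)=\mathbb E\ln Z(s)$, we obtain
$$Y(s)=\sum_x\theta_{c(s)}(x)Y(sx),\qquad\mathbb EZ(s)=\sum_x\theta_{c(s)}(x)\,\mathbb EZ(sx).$$
The second identity gives $\mathbb EZ(\text{root})=\mathbb E_\pi e^f$. The first says that, in a real episode, the increments of $Y$ at chance histories have mean zero. Hence
$$\Phi_\nu(\pi)-\mathbb E\,\Phi_\nu(\pi')=\mathbb E_\nu\sum_{(s,a)}\big(Y(sa)-Y(s)\big)=\mathbb E_\nu f-Y(\text{root}).$$
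Jensen's inequality gives $Y(\text{root})\le\ln\mathbb E_\pi e^f$, which proves (a). For (b), $Z$ is constant on the subtree of each such history, whatever $\omega$ is. ∎

Suppose that we start from the uniform policy and update with functions $f_t\in[0,1]$, each chosen before its scenario is collected. Since $e^f\le1+2f$ on $[0,1]$, summing (a) gives
$$\sum_t\mathbb E\,[\mathbb E_\nu f_t]\le B+2\sum_t\mathbb E\,[\mathbb E_{\pi_t}f_t].\tag{3}$$

The difficulty in Algorithm 2 is that we want to reward visits to light cells, for which we may have no samples. Rewarding only an initial segment of them makes those samples unnecessary.

**Lemma 4 (Cover).** With probability at least $1-e^{-L}$, every reachable cell has $d_{\mu_{\rm cov}}(c)\ge y$. If all batches are accurate, no auxiliary draw affects Algorithm 2.

*Proof.* Consider a chance history $s$ with a light cell $c$. If $c\in U_t$, then $f_t=\ln2$ below $s$. Otherwise $c$, and every cell revealed at or below $s$, comes after all of $U_t$. So $f_t$ is again constant below $s$. By Lemma 3(b), the update needs only the cells that are not light. By (1), these have $d_{\mu_t}(c)\ge3u$, and so have nonempty tapes. This proves the second claim.

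For the first claim, let $\nu$ attain $\kappa$, and write $\mathbb P_\mu(U)$ for the probability of revealing a cell of $U$. By Lemma 3(a), the expected decrease of $\Phi_\nu$ in step 3 is at least
$$\ln2\cdot\mathbb P_\nu(U_t)-\mathbb P_{\mu_t}(U_t)\ \ge\ -1.\tag{4}$$

Let $U^+$ be the shortest initial segment of the light cells with $\mathbb P_{\mu_t}(U^+)\ge3u$, if one exists. Revealing a cell of $U^+$ is the further event of Definition 1 for the second batch. Suppose the first two batches are accurate. Each light cell then has $d_{\mu_t}(c)<16u$, so $\mathbb P_{\mu_t}(U^+)\le19u$. The second batch reveals a cell of $U^+$, so $U_t\subseteq U^+$. Whether or not $U^+$ exists, we get $\mathbb P_{\mu_t}(U_t)\le19u$. There are two cases.

- Some reachable cell is light. Then $U_t$ contains a reachable cell, under either branch of its definition. So $\mathbb P_\nu(U_t)\ge1/K$, and (4) is at least $(\ln2-0.19)/K\ge1/(2K)$.
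- No reachable cell is light. Then both probabilities in (4) vanish, and every reachable cell has $d_{\mu_t}(c)\ge3u$. Call such a round *complete*.

The total decrease of $\Phi_\nu$ in a run is at most $B$. Counting inaccurate rounds as incomplete, the expected number of incomplete rounds is at most $2K(B+N_1\delta)+N_1\delta\le3KB$. By Markov's inequality, with probability at least $1/2$, at least half the rounds of a run are complete. By Hoeffding's inequality, this happens in at least a quarter of the $8L$ runs, except with probability $e^{-L}$. In that case $d_{\mu_{\rm cov}}(c)\ge3u/8\ge y$. ∎

By Lemmas 2 and 4, the bad event has probability at most $2\delta$. Let $\mathrm E$ be the good event restricted to the part of the run before step 2 of Algorithm 4.

**Lemma 5 (Design).** We have $\mathbb E\big[\mathbf 1_{\mathrm E}\,\mathbb E_{\pi^*}r_{\bar\mu}\big]\le22\sqrt\lambda$.

*Proof.* Let $\nu$ be the equal mixture of the two minimizers in (2). Then $\mathbb E_\pi r_\nu\le\sqrt{2\lambda}$ for all $\pi$, and $r_\nu^2\le2K$ on feasible trajectories. Put $v_t^*=\frac1K\sum_kr_\nu(\tau_k)$. The $\tau_k$ are i.i.d. given the past, so
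$$\mathbb E(v_t^*)^2\le2\lambda+2\le4\lambda.\tag{5}$$

Since $e_t\ge y$, both $f_t$ and $\sqrt y\,r_t$ take values in $[0,1]$. Convexity of $z\mapsto z^{-2}$ and the identity $w_k=e_t(c_k)^{-1/2}/(Kv_t)$ give
$$\mathbb E_\nu f_t=y\sum_kw_k\frac{d_\nu(c_k)}{e_t(c_k)}\ge y\left(\sum_kw_k\sqrt{\frac{e_t(c_k)}{d_\nu(c_k)}}\right)^{-2}\ge y\left(\frac{v_t}{v_t^*}\right)^2.$$
If the batch in step 1 is accurate, then $e_t\ge d_{\mu_t}/2$, and so $\mathbb E_{\mu_t}f_t\le2y$. Hence $\mathbb E[\mathbb E_{\mu_t}f_t]\le2y+\delta\le3y$. Applying (3) to the sequence $\mu_t$, with $B\le yN_2$, gives
$$\frac1{N_2}\sum_t\mathbb E\,(v_t/v_t^*)^2\le7.$$
By (5) and the Cauchy–Schwarz inequality, $\frac1{N_2}\sum_t\mathbb Ev_t\le\sqrt{28\lambda}$.

Next, $\mathbb Ev_t=\mathbb E[\mathbb E_{\pi_t}r_t]$. Applying (3) to the sequence $\pi_t$, with comparison policy $\pi^*$, gives
$$\frac1{N_2}\sum_t\mathbb E\,[\mathbb E_{\pi^*}r_t]\le\sqrt y+2\sqrt{28\lambda}\le11\sqrt\lambda.$$
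On $\mathrm E$, we have $e_t\le2d_{\mu_t}+2y$. Thus $\frac1{N_2}\sum_te_t(c)\le4d_{\bar\mu}(c)$ for every reachable $c$. By convexity of $z\mapsto z^{-1/2}$, it follows that $r_{\bar\mu}\le\frac2{N_2}\sum_tr_t$ on feasible trajectories. ∎

The next lemma shows that estimation errors do not accumulate, although $\widehat\pi$ is fitted to the data.

**Lemma 6 (Plan).** Given the run up to the choice of the numbers $n_c$, we have $\mathbb E\,\varepsilon(\widehat\pi)\le34\,\mathbb E_{\pi^*}\rho(\tau)+2/T$.

*Proof.* Each $n_c$ is even and at least $34^2D$. So $\rho\le1/34$ and $F\in[0,1]$. Let $\widehat V(s)\in[0,1]$ be the optimal value for $F$ in the model $\widehat\theta$. By Lemma 1, the probability of a trajectory under $\pi^*$ in that model is an unbiased estimate of its true probability. Therefore
$$\mathbb E\,\widehat V(\text{root})\ge\mathbb E_{\pi^*}F.\tag{6}$$

For an upper bound, let $\psi_s(v)=v+\rho(s)v^2$. At each chance history, put
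$$\xi(s)=\psi_s(\widehat V(s))-\sum_x\theta_{c(s)}(x)\,\psi_s(\widehat V(sx)).$$
Let $S(\tau)$ be the sum of $\xi(s)$ along $\tau$. The function $\rho$ never decreases along a path, and the decisions of $\widehat\pi$ leave $\widehat V$ unchanged. Telescoping $\psi_s(\widehat V(s))$ along a real episode of $\widehat\pi$ therefore gives
$$\widehat V(\text{root})\le\mathbb E_{\widehat\pi}[F+\rho+S].\tag{7}$$

*One history.* Fix a chance history $s$ and condition on all tapes of later steps. Write $\rho=\rho(s)$ and $n=n_{c(s)}$. Then $\widehat V(s)$ is the mean of i.i.d. variables $v_1,\dots,v_n\in[0,1]$, with some variance $\sigma^2$. By convexity,
$$\xi(s)\le\frac2n\sum_{j=1}^{n/2}Y_j,\qquad Y_j=\psi_s\Big(\frac{v_{2j-1}+v_{2j}}2\Big)-\mathbb E\,\psi_s(v_1).$$
The $Y_j$ are i.i.d. with mean $-\rho\sigma^2/2$. Since $\psi_s$ is $2$-Lipschitz on $[0,1]$, they have variance at most $2\sigma^2$ and range at most $2$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives, for $0\le\zeta\le\rho/4$,
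$$\mathbb Ee^{\zeta Y_j}\le\exp\big(-\zeta\rho\sigma^2/2+2\zeta^2\sigma^2\big)\le1.$$
Since $D/n\le\rho^2$, we may take $\zeta=D/(4\rho n)$. Hence
$$\mathbb E\Big[\exp\Big(\frac{D\,\xi(s)}{8\rho(s)}\Big)\ \Big|\ \text{tapes of later steps}\Big]\le1.\tag{8}$$

*One trajectory.* Fix $\tau$. For each value $p$ taken by $\rho$ along $\tau$, let $S_p$ be the sum of the $\xi(s)$ with $\rho(s)=p$. Each $\xi(s)$ depends only on tapes at its own and later steps. Applying (8) successively, beginning with the earliest step, gives $\mathbb E\exp(DS_p/(8p))\le1$. Since $z_+\le e^z$, this implies
$$\mathbb E(S_p-8p)_+\le(8p/D)\,e^{-D}.$$
The $n_c$ are powers of $4$, so the values $p$ lie in $\{\rho(\tau),\rho(\tau)/2,\dots\}$ and sum to at most $2\rho(\tau)$. Therefore $\mathbb E\,(S(\tau)-16\rho(\tau))_+\le e^{-D}$.

*The fitted policy.* Every policy gives each trajectory at most $e^B$ times its probability under the uniform policy. Thus
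$$\mathbb E\big[\mathbb E_{\widehat\pi}(S-16\rho)_+\big]\le e^{B-D}=1/T.$$
Since $F+17\rho=(R+1)/2$, inequality (7) now gives $\mathbb E\,\widehat V(\text{root})\le(\mathbb EV(\widehat\pi)+1)/2+1/T$. Combining this with (6) proves the lemma. ∎

We now complete the proof. On $\mathrm E$, every reachable cell has $d_{\bar\mu}(c)\ge y/2$. For large $C_0$, the product $my$ exceeds any prescribed constant multiple of $L+D$. So (1) gives $d_{\bar\mu}(c)/4\le\widehat d(c)\le3d_{\bar\mu}(c)$, the first term attains the maximum in the definition of $n_c$, and
$$m\,d_{\bar\mu}(c)/192\le n_c\le m\,d_{\bar\mu}(c)/4.\tag{9}$$
Hence $\rho\le\sqrt{192D/m}\;r_{\bar\mu}$ on feasible trajectories. Outside $\mathrm E$ we still have $34\rho\le1$. By Lemmas 5 and 6, the ideal algorithm has regret at most
$$34\cdot22\sqrt{192D\lambda/m}+2\delta+2/T=O\big(\sqrt{g\lambda D/T}\big).$$

Finally, the real and ideal algorithms agree at all feasible histories on the good event. For Algorithm 2, this is Lemma 4. In Algorithm 3, every reachable cell has a nonempty tape, by (1). In Algorithm 4, every reachable cell has at least $n_c$ real entries, by (1) and (9). Starting from a feasible history, real entries lead only to feasible histories, and these use only reachable cells. So no filled entry matters there, and the two regrets differ by at most $2\delta$. ∎

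### 3.2 A Guarantee for Every Budget

If some cells are very hard to reach, then $\kappa$ is large. The next bound has no threshold, and it also controls the loss during learning. In this subsection we discard side observations, so $d_\mu(c)$ is the probability of using $c$. Define
$$\alpha:=\sup_\mu\ \sup_{z\ge1/T}\ \frac1z\,\mathbb P_\mu\{\tau\text{ uses a cell with }d_\mu(c)\le z\}.$$
Then $1\le\alpha\le\min\{M,T\}$. The *cumulative regret* is the expected sum of $\varepsilon(\pi)$ over the policies played in the $T$ episodes.

**Theorem 2.** Given $\alpha$, or an upper bound to use in its place, an algorithm achieves cumulative regret $O(L^2\sqrt{\alpha BT})$ for every $T$. Returning the policy of a uniformly random episode gives simple regret $O(L^2\sqrt{\alpha B/T})$.

*Proof.* Assume $\alpha,L\le T$, since otherwise the bound is trivial. Set $J=\lceil\log_2T\rceil$, $N_3=\lceil T/L\rceil$ and $\eta=\sqrt{B/(\alpha JN_3)}$. Let $p_j=2^{-j}$ for $1\le j<J$, and $p_J=2^{1-J}$. Start with $\pi_1$ uniform. In round $t\le N_3$:

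1. Draw a level $j$ with probability $p_j$, and run $\pi_t$ for $2^jL$ episodes. For $0\le i\le j$, let $\mathcal K_i$ contain the cells used at least $7L$ times in the first $2^iL$ episodes.
2. Writing $\tau\subseteq\mathcal K$ when all cells used by $\tau$ lie in $\mathcal K$, set $G_j(\tau)=(1-R(\tau))\,\mathbf 1\{\tau\subseteq\mathcal K_j,\ \tau\not\subseteq\mathcal K_{j-1}\}$.
3. Collect a scenario $\omega$ from $\pi_t$ with size $2^jL$, and set $\pi_{t+1}=\mathsf{Update}(\pi_t,-\eta G_j/p_j,\omega)$.

The algorithm stops after $T$ episodes. The $N_3$ rounds contain at least $T$ episodes and $\varepsilon\ge0$, so it suffices to bound the regret of all the rounds.

For the analysis, extend the sequence in step 1 to length $2^JL$. This defines all the nested sets $\mathcal K_i$ independently of $j$. Treat each prefix of length $2^iL$ as a batch. There are then at most $(J+2)N_3\le2T$ batches in all. Under accuracy, cells in $\mathcal K_i$ have $d_{\pi_t}(c)\ge3\cdot2^{-i}$, and the other cells have $d_{\pi_t}(c)<16\cdot2^{-i}$.

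The first fact shows that all cells of $\mathcal K_j$ have nonempty tapes. By Lemma 3(b), the real and ideal algorithms agree except with probability $\delta$. The second fact gives
$$\mathbb E\,\mathbb P_{\pi_t}\{\tau\not\subseteq\mathcal K_i\}\le16\alpha2^{-i}+\delta\le17\alpha2^{-i}\qquad(0\le i\le J).\tag{10}$$

Since $\mathcal K_0$ is empty, $G:=\sum_jG_j$ equals $(1-R)\mathbf 1\{\tau\subseteq\mathcal K_J\}$. Apply Lemma 3(a) with $\nu=\pi^*$, use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and average over $j$. By (10), the expected decrease of $\Phi_{\pi^*}$ in round $t$ is at least
$$\eta\,\mathbb E\big[\mathbb E_{\pi_t}G-\mathbb E_{\pi^*}G\big]-\frac{\eta^2}2\sum_j\frac{\mathbb E[\mathbb E_{\pi_t}G_j^2]}{p_j}\ \ge\ \eta\Big(\mathbb E\,\varepsilon(\pi_t)-\frac{17\alpha}T\Big)-17\eta^2\alpha J.$$
Summing gives $\sum_t\mathbb E\,\varepsilon(\pi_t)\le18\sqrt{\alpha BJN_3}+17\alpha N_3/T$. The length of round $t$ is independent of $\pi_t$ and has mean $2L(J+1)$. Multiplying, and using $J\le L$, $N_3\le2T/L$ and $\alpha\le T$, proves the theorem. ∎

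## 4 Lower Bound

**Theorem 3.** The following families of instances exist, both with $g=1$.

(a) For all integers $k,b,T\ge1$, there is a family with $\lambda=\kappa=k$, $\alpha\le k$ and $B=\max\{1,b\ln2\}$ on which every algorithm has worst-case simple regret at least $\frac1{96}\min\{1,\sqrt{kb/T}\}$. The worst-case cumulative regret is at least $T$ times this.

(b) For every integer $k\ge2$, there is a family with $\lambda\le\kappa\le2k$, $B=\ln(k^2+k)$ and $M=k^2+k+1$ on which every algorithm has worst-case simple regret at least $1-(T+1)/k^2$.

Part (a) matches Theorems 1 and 2 up to logarithms. In part (b), the regret is at least $1/2$ at $T=\lfloor k^2/4\rfloor$, although $\lambda(B+\ln T)/T$ tends to zero as $k$ grows. So the exponent of $\kappa$ in the threshold of Theorem 1 cannot be lowered.

### 4.1 Theorem 3: Proof Setup

*Family (a).* Let $\beta=b^{-1/2}$ and $\gamma=\frac14\min\{\sqrt{k/T},\beta\}$. Instances are indexed by $z\in\{\pm1\}^{k\times b}$. A state $i$ is drawn uniformly from $[k]$, and the learner picks $a\in\{\pm1\}^b$. Then independent variables $X_1,\dots,X_b\in\{\pm1\}$ are drawn, where $X_j$ uses cell $(i,j)$ and has mean $\gamma z_{ij}$. The reward is
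$$R=\tfrac12+\tfrac12\sin\Big(\beta\sum_ja_jX_j\Big).$$
Every policy uses cell $(i,j)$ with probability $1/k$, which gives the stated parameters.

*Family (b).* There is one decision, among $k$ *probes* and $k^2$ *treatments*. Instances are indexed by $(j^*,l^*)\in[k]\times[k^2]$. There are bits $Y_1,\dots,Y_{k^2}$, one cell each, and $Y_l=1$ exactly when $l=l^*$. Treatment $l$ draws only $Y_l$, and earns it as the reward.

Probe $j$ earns nothing. It draws a bit from a cell of its own, with mean $1/k$ if $j=j^*$ and mean $0$ otherwise. If this bit is $1$, the episode goes on to draw all the $Y_l$. The equal mixture of probe $j^*$ and a uniformly random probe shows that $\kappa\le2k$.

### 4.2 Proof of Theorem 3

(a) Write $\cos\beta+\mathrm i\gamma\sin\beta=\varrho e^{\mathrm i\varphi}$, so that $\varphi=\arctan(\gamma\tan\beta)$. By independence, action $a$ in state $i$ has mean reward
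$$\tfrac12+\tfrac12\varrho^b\sin\Big(\varphi\sum_ja_jz_{ij}\Big).$$
Here $\varrho^b\ge(1-\frac1{2b})^b\ge\frac12$ and $\gamma\beta/2\le\varphi\le2\gamma\beta\le\frac1{2b}$. The sine has derivative at least $1/2$ on $[-\frac12,\frac12]$. So each coordinate with $a_j\ne z_{ij}$ costs at least $\varphi/4\ge\gamma\beta/8$.

Flipping one $z_{ij}$ changes the law of the whole run by a KL divergence of
$$\frac Tk\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3T\gamma^2}k\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is at most $1/3$. For uniformly random $z$, the returned policy therefore has $a_j\ne z_{ij}$ in state $i$ with probability at least $1/3$. The average regret is at least $b\gamma\beta/24$, as claimed. The cumulative bound follows by returning the policy of a random episode.

(b) Draw $(j^*,l^*)$ uniformly and fix the internal randomness of the algorithm. Consider the actions that it takes if every observed bit is $0$. They do not depend on $(j^*,l^*)$, and each produces a $1$ with probability $k^{-2}$. So the run departs from the all-zero run with probability at most $T/k^2$. The policy returned by the all-zero run has average value at most $k^{-2}$. The optimal value is $1$, and the claim follows. ∎

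## 5 Applications

**Two stages and parallel graphs.** In the model of [12], each state has $N$ atomic interventions on independent binary variables. The matrix $P$ gives the transition probabilities from state $0$, and $p_+$ is its least positive entry. At state $i$, let $q_{(1)}\le q_{(2)}\le\cdots$ be the probabilities of the less likely values of the variables, and let $m_i=\max\{j:q_{(j)}<1/j\}$. The parameter of [12] is
$$\lambda_2=\min_f\max_a\Big(\sum_iP_{a,i}\sqrt{m_i/(P^\top f)_i}\Big)^2,$$
where $f$ ranges over distributions on the interventions at state $0$. Their regret bound is $O(\sqrt{\max\{\lambda_2,m_0/p_+\}\log(NT)/T})$.

**Corollary 1.** In this model, $\lambda\le16(\lambda_2+m_0)$ and $\kappa\le8\max\{m_0,\sum_{i\ge1}m_i/p_+\}$. Above the threshold of Theorem 1, the regret is $O(\sqrt{(\lambda_2+m_0)\log(NT)/T})$.

*Proof.* Use one cell for each state and intervention. Its outcome consists of the values of the variables and the next state or reward. A sample of $do()$ with $X_j=x$ is a side observation for $do(X_j=x)$. So $g=3$ and $B=2\ln N$.

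At state $i$, at most $m_i$ assignments $X_j=x$ have probability below $1/(m_i+1)$. Consider the rule that plays one of these uniformly with probability $1/2$, if there are any, and otherwise plays $do()$. It reveals each cell of the state with conditional probability at least $1/(4m_i)$. Use this rule at the second stage. At state $0$, mix it equally with a distribution $f$. The resulting policy $\mu$ reveals each cell of state $0$ with probability at least $1/(8m_0)$, and each cell of state $i$ with probability at least $(P^\top f)_i/(8m_i)$.

The optimal $f$ gives $\mathbb E_\pi r_\mu\le\sqrt{8m_0}+\sqrt{8\lambda_2}$ for all $\pi$. For $\kappa$, let $f$ pick a reachable state $i$ with probability proportional to $m_i$, and play an intervention that can reach it. ∎

The threshold here and the threshold $\widetilde O(N\max_im_i/p_+^3)$ of [12] are not comparable in general.

**General graphs.** Suppose there are $n$ binary variables in all, each with at most $\Delta$ parents. There are $H$ stages, each with at most $N\ge3$ hard interventions, which need not be atomic. Then $g=1$, $B\le H\ln N$, and $\lambda,\alpha\le M\le n2^\Delta+1$. For $H=1$, Theorem 2 thus attains the rate $\widetilde O(\sqrt{n/T})$ of [19] for every $T$, without leaving the given set of interventions. On well-covered instances, the polynomial dependence on $n$ disappears.

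**Corollary 2.** Suppose also that $do()$ is always available and that every conditional probability is at least $\sigma$. Then the simple regret is $O(\sqrt{\sigma^{-\Delta}(H\ln N+\ln T)/T})$ once $T\ge4C_0\sigma^{-2\Delta}L^2H\ln N$.

*Proof.* If the learner never intervenes, each assignment to at most $\Delta$ variables has probability at least $\sigma^\Delta$. So $\lambda\le\kappa\le\sigma^{-\Delta}$. ∎

**Factored MDPs.** Suppose there are $H$ stages, $A\ge2$ actions and $n$ state variables. Given the past, the variables of each state are independent. Each depends on the preceding action and on at most $\Delta$ variables of the preceding state. The total reward lies in $[0,1]$.

**Corollary 3.** Suppose that each variable takes each of its values with conditional probability at least $\sigma$. For fixed $\Delta\ge1$ and $\sigma>0$, we have $\kappa=O(A)$ and $\alpha=O(HA\ln^{\Delta+1}T)$. In particular, the cumulative regret is at most $H\sqrt{AT}\cdot\mathrm{polylog}(nHAT)$.

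*Proof.* The uniform policy gives $\kappa\le A\sigma^{-\Delta}$.

For $\alpha$, fix a policy $\mu$, a stage, and $z\in[1/T,1)$. Let $r=\lceil\sigma^{-\Delta}\ln T\rceil$. A *pattern* is an event that fixes some variables of the state at this stage. We claim the following for $k\le\Delta$. If $E$ is any event, and $\mathcal F$ is a family of patterns on at most $k$ variables each, with $\mathbb P_\mu(E\cap F)\le z$ for all $F\in\mathcal F$, then
$$\mathbb P_\mu\Big(E\cap\bigcup\mathcal F\Big)\le(r+1)(\Delta r/\sigma)^kz.$$

We use induction on $k$. The claim is immediate if $\mathcal F$ is empty or contains the pattern that fixes nothing, which covers $k=0$. Suppose that $\mathcal F$ contains $r$ patterns on pairwise disjoint sets of variables. The probability that none of them occurs is at most $(1-\sigma^\Delta)^r\le z$, so $\mathbb P_\mu(E)\le(r+1)z$. Otherwise, some set of fewer than $\Delta r$ variables meets every pattern. For each of these variables and each of its at most $1/\sigma$ values, intersect $E$ with that assignment. Apply the induction hypothesis to the patterns containing the assignment, with the assignment deleted. Summing proves the claim.

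Now let $E$ be the event that a given action is played at this stage, and let $\mathcal F$ consist of the parent assignments of that action's cells with $d_\mu(c)\le z$. Sum over actions and stages. The cells of the initial state have $d_\mu(c)=1$ and contribute nothing. This bounds $\alpha$, and Theorem 2 gives the regret. ∎

## 6 Conclusion and Future Work

The number of episodes needed in a causal MDP can be bounded by how well its mechanisms can be observed together and by the description length of one episode's interventions. The learner can attain this bound without being told how to explore, and the size of the model matters further only through logarithms.

Several questions remain. Our lower bounds are minimax, and they do not show that $\lambda$ is the right parameter on every instance. We do not know whether the factor $B$ in the threshold, or the factor $g$, is needed. Efficient implementations given a planning oracle, and extensions to unknown graphs and hidden variables, are also open.

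## Appendix A: Tapes and the Probability of an Inaccurate Batch

*Proof of Lemma 1.* Consider the batch for the steps without side observations. We can generate it by first drawing an independent infinite i.i.d. sequence for each of their cells, and reading the next unread entry whenever that cell is used. Given the batch, the unread entries are still independent with laws $\theta_c$, so they can serve as the auxiliary draws. These tapes are therefore i.i.d. and mutually independent.

Now let $c$ belong to a step with side observations. An episode uses at most one cell of that step, so it yields at most one sample of $c$. Given that it yields one, the sample has law $\theta_c$. The episodes are independent. Thus, given which episodes reveal $c$, the samples followed by the auxiliary draws are i.i.d. with law $\theta_c$. The step has its own batch, so its tapes are independent of those of all other steps. ∎

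*Proof of Lemma 2.* For an event of probability $p$, we have
$$\mathbb Ee^{m\widehat p}\le e^{(e-1)mp}\le e^{2mp},\qquad\mathbb Ee^{-m\widehat p}\le e^{-(1-1/e)mp}\le e^{-mp/2}.$$
By Markov's inequality, each side of (1) fails with probability at most $e^{-L}$. A union bound over $M+1$ events gives $4Me^{-L}\le T^{-5}/2$. ∎
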